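\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sign}{\{\pm1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Watermark}{\mathsf{Watermark}}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\Generate}{\mathsf{Generate}}
\newcommand{\PRC}{\mathsf{PRC}}
\newcommand{\Encode}{\mathsf{Encode}}
\newcommand{\Decode}{\mathsf{Decode}}
\newcommand{\End}{\mathsf{End}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\prompt}{\mathsf{prompt}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\corr}{corr}
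\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}

\title{Can we Watermark LLM Outputs Whose Entropy Rate Vanishes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A watermark for a large language model (LLM) should be \emph{undetectable} without the key and \emph{robust} to changes in the text. Mazor, Morgan and Pass recently achieved both properties whenever a constant fraction of the tokens carry one bit of entropy. To our knowledge, no efficient undetectable scheme tolerates a constant error rate once this fraction is polynomially small.

We show that every inverse-polynomial fraction suffices. For all $\delta,\gamma\ge 1/\poly(\lambda)$, we give a stateless polynomial-time scheme that survives random substitutions at rate $1/2-\gamma$, provided that a $\delta$ fraction of the tokens in some substring of length $O(\lambda)+\poly(1/(\gamma\delta))$ carry one bit of entropy. The scheme is:
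\begin{itemize}
\item statistically undetectable, with no assumption, for any polynomial number of queries fixed in advance;
\item computationally undetectable with no such bound, under the permuted codes assumption of Christ et al.\ for a new code. This instance is not covered by their general conjecture.
\end{itemize}
The main ingredient is unconditional: a binary linear code of length $N$ and dual distance $\Omega(\log N)$ that can be list-decoded in polynomial time from a $1/2-N^{-\Omega(1)}$ fraction of errors.
\end{abstract}

\section{Introduction}

The provider of a language model may want to recognize, later on, the text that its model wrote. A \emph{watermark} makes this possible by correlating the model's random choices with a secret key. Two things are asked of it. Users who lack the key should see no change in the model's behavior, and the holder of the key should still find the mark after the text has been altered.

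The random choices are the only raw material, and they can be scarce. In source code, structured data or a lightly revised document, the prompt may dictate long stretches of the response, with a real choice only here and there. The detector does not see the prompt, so it does not know where these choices were made.

\paragraph{Undetectable Watermarking at Low Entropy.}
Christ, Gunn and Zamir \cite{CGZ24} defined undetectability as computational indistinguishability from the original model. Their scheme needs only $O(\lambda\sqrt m)$ bits of entropy in a text of length $m$, where $\lambda$ is the security parameter, but it needs a long substring to be left untouched. Christ and Gunn \cite{CG24} obtained robustness to a constant rate of errors by introducing \emph{pseudorandom codes} (PRCs), whose codewords look random and can still be recognized after corruption. Golowich and Moitra \cite{GM24} handled adversarial edits with $\Omega(\log\lambda)$ bits of entropy per token, and Christ, Golowich, Gunn, Moitra and Wichs \cite{CGG25} did so for binary tokens of constant entropy.

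Our starting point is the work of Mazor, Morgan and Pass \cite{MMP26}, who removed the dependence on the size of the vocabulary. Their scheme survives random substitutions at rate $1/2-\gamma$ if a $\delta$ fraction of the tokens in a long enough substring have one bit of empirical entropy. Here $\delta$ and $\gamma$ are constants. They point out that \cite{CGZ24} reaches sub-constant entropy, but only with very limited robustness.

Counting suggests that $\delta$ need not be constant. A text of length $m$ offers a signal of size $\delta m$ against noise of size $\sqrt m$, so length about $\delta^{-2}$ ought to be enough. The obstacle is computational. Embedding a codeword in such a text corrupts a $1/2-\Theta(\delta)$ fraction of its bits, and we know of no earlier PRC of length $\poly(1/\delta)$ that can be decoded efficiently at this error rate. This leaves the following question.

\begin{quote}
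\emph{Can an efficient watermark be both undetectable and robust when only an inverse-polynomial fraction of the tokens have any entropy?}
\end{quote}

\paragraph{Highlights of our results.}
We answer yes. For an absolute constant $c>0$, it is enough that $m^{1-c}$ of the $m$ tokens carry one bit each, wherever they lie. Soundness and robustness are unconditional. So is undetectability, for any polynomial number of queries fixed in advance. Removing that bound takes a non-standard assumption, which we discuss below. The results are asymptotic, and our exponents are far from practical.

\subsection{Results}

We use the model and the notion of robustness of \cite{MMP26}, and let both of their constants tend to zero.

\begin{theorem}[Informal]
For all $\delta,\gamma\ge1/\poly(\lambda)$ and every polynomial $P$, there is a stateless polynomial-time watermarking scheme that survives random substitutions at rate $1/2-\gamma$ on every output in which a $\delta$ fraction of the tokens of some substring of length $O(\lambda+(\gamma\delta)^{-200})$ have one bit of entropy. It is statistically undetectable for $P$ queries. Under Assumption~\ref{asm}, it is computationally undetectable for every polynomial number of queries.
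\end{theorem}

The bound $P$ affects the key size and the running time, but not the length of text needed. The distinguishing advantage is negligible. This is already the difficulty when $P=2$: a scheme that picks one of polynomially many stored random strings repeats its choice with noticeable probability.

Our proof gives more than robustness to random substitutions. An attacker may choose positions and replacements after reading the whole text, and may rewrite every deterministic token. The watermark survives if the unchanged tokens hold noticeably more than half of the uncertainty (Claim~\ref{clm:margin}).

The scheme comes from a PRC for a new range of error rates.

\begin{theorem}[Informal]
There is a binary PRC of length $N$ that is robust to a $1/2-N^{-1/200}$ fraction of substitutions chosen by any adversary that sees the codeword but not the key. It is statistically pseudorandom for a polynomial number of codewords fixed in advance, and pseudorandom with no such bound under Assumption~\ref{asm}.
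\end{theorem}

The PRC rests in turn on a statement with no cryptography in it, which is our main technical contribution.

\begin{theorem}[Informal]
One can efficiently sample, with negligible failure probability, a binary linear code of length $N$ and dual distance $\Omega(\log N)$ that is list-decodable in polynomial time from a $(1-N^{-1/100})/2$ fraction of errors.
\end{theorem}

Assumption~\ref{asm} says that words of this code look random after a secret permutation, a secret pad and very heavy noise. It is the \emph{permuted codes assumption} of \cite[Definition 3.1]{CGG25} for our code. The general conjecture made there, and used in \cite{MMP26}, concerns polynomial dual distance and constant noise. Our dual distance is smaller and our noise is much larger, so ours should be regarded as a new assumption. We do not know how to base it on LPN.

Finally, two short arguments show that the form of the first theorem cannot be improved by much. The second is a consequence of a recent lower bound for trace reconstruction \cite{Ope26}.

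\begin{theorem}[Informal]
At entropy rate $\delta$, robustness to a constant rate of random substitutions needs length $\Omega(\delta^{-2})$. Robustness to a constant rate of random deletions is impossible at length $\poly(1/\delta)$.
\end{theorem}

Figure~\ref{fig:results} compares our scheme with earlier ones.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l||l|l||l|}
\hline
\textbf{Result} & \textbf{Entropy per token} & \textbf{Robustness} & \textbf{Assumption}\\
\hline\hline
\cite{CGZ24} & $O(\lambda/\sqrt m)$ & needs an intact substring & one-way functions\\
\cite{CG24} & constant (binary tokens) & $1/2-\Omega(1)$ random subst. & subexponential LPN\\
\cite{GM24} & $\Omega(\log\lambda)$ & constant rate of edits & local weak PRFs\\
\cite{CGG25} & constant (binary tokens) & constant rate of edits & permuted codes\\
\cite{MMP26} & constant & $1/2-\Omega(1)$ random subst. & subexponential LPN\\
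\hline\hline
Thm.~\ref{thm:main} & any $1/\poly$ & $1/2-1/\poly$ random subst. & none ($P$ queries)\\
Thm.~\ref{thm:main} & any $1/\poly$ & $1/2-1/\poly$ random subst. & Assumption~\ref{asm}\\
\hline
\end{tabular}
\caption{Stateless undetectable watermarks with polynomial-time detection. Under further assumptions, \cite{CG24,MMP26} also handle deletions at constant entropy.}
\label{fig:results}
\end{figure}

\paragraph{Our approach in a nutshell.}
Certain BCH codes have relative distance $1/2-N^{-\Omega(1)}$, and a classical algebraic algorithm decodes them at the error rate we need. They cannot be hidden, because they satisfy parity checks of constant size. We discard all but a polynomially small fraction of the coordinates. The main point is that there is a fraction small enough to destroy every short check, yet large enough for the decoder to keep working.

\subsection{Technical Overview}

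\paragraph{Embedding a weak signal (warm-up).}
We use the sampler of \cite{MMP26}, with a separate hash function for each position. It draws two candidate tokens and prefers one whose hash equals the next bit of a codeword. After random substitutions, the hashes have correlation $\Omega(\gamma\delta)$ with the codeword. What remains is to build a PRC of length $N$ that can be decoded at correlation $N^{-c}$.

\paragraph{Why counting parity checks fails.}
Suppose that just two codewords look random. Let $b_S(\sk)$ be the bias of the parity of a nonempty set $S$ of coordinates. The product of this parity over the two codewords has mean $\Ex_\sk[b_S(\sk)^2]$, which must be negligible. So for every constant $k$, all parities of size at most $k$ have negligible bias under almost every key. A larger parity has bias at most $N^{-ck}$ after random noise of correlation $N^{-c}$. Hence a decoder that adds up polynomially many parities, as in \cite{CG24}, sees only a negligible shift in its expected score. We need a code with no short checks, and a decoder of another kind.

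\paragraph{Decoding close to radius one half.}
Let $F$ be a field with $q$ elements and characteristic $2$. Consider the functions $\Tr(ax^e)$ in which the ones in the binary expansion of $e$ are cyclically at least $(\log q)/s$ apart. They are Boolean, and as polynomials they have degree only about $(q/2)(1+q^{-1/s})$. The soft-decision decoder of Guruswami--Sudan and Koetter--Vardy \cite{GS99,KV03} exploits both facts. Given an $\alpha$ fraction of the coordinates with correlation $\theta$, it succeeds when
\[
\alpha\theta^2\gtrsim q^{-1/s}.
\]

\paragraph{Removing the short checks.}
A short check of this code is a set $S\subseteq F$ on which every polynomial of degree about $s$ over $\F_2$ sums to zero. A check with $v$ points and affine rank $r$ has about $q^r$ copies, so keeping a random $\alpha$ fraction of the coordinates removes them all when $\alpha\ll q^{-r/v}$. The two conditions on $\alpha$ are compatible if $r/v$ is always bounded by a constant smaller than $1/s$.

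\paragraph{Key Insight for the Analysis.}
Over a large field this would be false: $se+2$ points on a rational normal curve of degree $e$ have rank $e+1$, and are dependent for polynomials of degree $s$. Over $\F_2$ we show that $r/v$ is \emph{exponentially} small in $s$. A hyperplane cuts $S$ into two parts, each a check for degree $s-1$. Using Kneser's theorem for products of codes, we find a hyperplane for which the ranks of the two parts add up to at least $6r/5$. Induction does the rest.

\paragraph{Hiding the code.}
The key permutes the coordinates, and the encoder adds noise of correlation $\rho=N^{-\Omega(1)}$, which our decoder can afford. Stack $T\ll\rho^{-2}$ codewords as the rows of a matrix. Each column is then nearly uniform. We expand the density of the matrix according to how many columns a term involves. Terms with few columns vanish because of the dual distance, and the permutation makes the remaining terms decay geometrically. Choosing among many independent keys raises $T$ to any desired polynomial.

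\subsection{Comparison with Related Work}

Low entropy is easy to handle if one gives up something else. Kuditipudi et al.\ \cite{KTHL24} correlate the text with a stored random string; this preserves the distribution of one response but is detectable from several. A scheme with a counter can use a fresh string for each response, but it must keep state across all responses. A scheme can also embed the output of a pseudorandom generator and search over all seeds, but then detection takes superpolynomial time. The definitions of \cite{CGZ24,CG24,MMP26} allow none of these.

Our embedding is not new. It is the variant of the sampler of \cite{MMP26} with one hash function per token, which they also discuss, and it resembles one round of tournament sampling \cite{Dat24}. We analyze it directly because we need sub-constant parameters.

\paragraph{PRC constructions.}
The PRCs of \cite{CG24,GM24,GG25,AAC25,CGG25,HLMZ26} are analyzed at error rates bounded away from the trivial limit. Hiding a code by a permutation and noise was proposed in \cite{CG24} and formalized in \cite{CGG25}. The latter also proves that $\Omega(\log N)$ samples are statistically uniform when the noise is constant and the dual distance is polynomial. Our Claim~\ref{clm:perm} is an analogue for heavy noise. Its proof follows the method of Han and Niles-Weed \cite{HN24} for permutation mixtures.

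\paragraph{Decodable codes with large dual distance.}
Holmgren and Wein \cite{HW21} and Buhai, Hsieh, Jain and Kothari \cite{BHJK25} used such codes to refute forms of the low-degree conjecture, and Kopparty \cite{Kop26} decodes dual BCH codes from a constant fraction of errors. We know of no earlier binary code with growing dual distance and a polynomial-time decoder at error rate $1/2-N^{-\Omega(1)}$. Our decoder itself is the standard way to reach the binary Johnson radius \cite{KV03,ABC11}; the new part is the puncturing. The problem of sampling with negligible error was studied for graphs by Applebaum and Kachlon \cite{AK19}. We solve our instance of it with a variety, in the spirit of the subspace-evasive sets of Dvir and Lovett \cite{DL12}.

\section{Definitions}

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. A function is \emph{negligible} if it is $\lambda^{-\omega(1)}$. Adversaries may be non-uniform. Parameters are polynomial-time computable functions of $1^\lambda$, and inequalities between them are claimed for large $\lambda$.

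We identify a bit $b$ with the sign $(-1)^b$, and put $\corr(x,y)=\frac1N\sum_i x_iy_i$ for $x,y\in\Sign^N$. The \emph{dual distance} of a binary linear code is the least weight of a nonzero word in its dual. If it exceeds $d$, then any $d$ coordinates of a random codeword are independent and uniform. We use Hoeffding's inequality in this form: a sum of $n$ independent variables in $[-1,1]$ deviates from its mean by $a$ or more, in a given direction, with probability at most $\exp(-a^2/(2n))$.

We also use two published facts.

\begin{fact}[{Kneser's theorem for codes \cite[Theorem 3.3 and Lemma 2.7]{MZ15}}]\label{fact:kneser}
Let $U,U'$ be nonzero spaces of functions from a finite set $S$ to a field, and let $W$ be the span of the products $uu'$ with $u\in U$, $u'\in U'$. There is a partition of $S$ into nonempty parts $S^1,\dots,S^h$ such that $W=\bigoplus_i\one_{S^i}W$ and $\dim W\ge\dim U+\dim U'-h$.
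\end{fact}

\begin{fact}[Schwartz--Zippel with multiplicities \cite{DKSS13}]\label{fact:sz}
A nonzero polynomial of total degree $k$ in $r$ variables over $\F_2$ vanishes with average multiplicity at most $k/2$ on $\F_2^r$.
\end{fact}

\subsection{Error Channels}

A \emph{channel} is a randomized map on strings. It may be inefficient and may depend on the model and the prompt. Its coins are independent of the key and of the coins of the scheme.

\begin{definition}[\cite{MMP26}]
Let $f$ map each token of a vocabulary $\V$ to a distribution on $\V$. The \textbf{random substitution channel} $\E_{\rm sub}(f,p)$ selects each position independently with probability $p$, and replaces a selected token $t$ by a sample from $f(t)$. A \textbf{$p$-bounded substitution channel} preserves length and changes at most a $p$ fraction of the positions. The \textbf{random deletion channel} $\E_{\rm del}(p)$ removes each token independently with probability $p$.
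\end{definition}

\subsection{Generative Models and Watermarking}

A \emph{generative model} has a vocabulary $\V$ and a maximum output length $m$, both of size $\poly(\lambda)$. Given a prompt and tokens $t_{<i}$, it efficiently computes the distribution $D_i=\Generate(\prompt,t_{<i})$ of the next token. After the token $\End$ it outputs only $\End$, so outputs may be padded to any length. The \emph{empirical entropy} of $t_i$ is $-\log D_i(t_i)$.

\begin{definition}[\cite{CGZ24,MMP26}]
A \textbf{watermarking scheme} consists of stateless polynomial-time algorithms $\Gen(1^\lambda)\to\sk$, $\Watermark_\sk(\prompt)\to t$ and $\Detect_\sk(t)$.
\begin{itemize}
\item It is \textbf{sound} if $\sup_t\Pr_\sk[\Detect_\sk(t)\text{ accepts}]$ is negligible.
\item It is \textbf{undetectable} if every polynomial-time adversary that adaptively chooses prompts has negligible advantage in distinguishing $\Watermark_\sk$ from the model. It is \textbf{statistically undetectable for $P$ queries} if this holds for unbounded adversaries that make at most $P$ queries.
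\item It has \textbf{$(L,\delta,1)$-entropy-restricted substring robustness} to a channel $\E$ if the following event has negligible probability, uniformly over prompts: the output $t$ has an interval $[j,k]$ with $k-j\ge L$ that contains at least $\delta(k-j)$ tokens of empirical entropy at least $1$, and yet $\Detect_\sk(\E(t))$ rejects.
\end{itemize}
\end{definition}

\subsection{Pseudorandom Error-Correcting Codes}

\begin{definition}[\cite{CG24}]
A \textbf{zero-bit binary PRC} of length $N$ consists of stateless polynomial-time algorithms $\Gen(1^\lambda)\to\sk$, $\Encode_\sk\to x\in\Sign^N$ and $\Decode_\sk(y)$.
\begin{itemize}
\item It is \textbf{sound} if $\max_y\Pr_\sk[\Decode_\sk(y)\text{ accepts}]$ is negligible.
\item It is \textbf{robust} to $\E$ if $\Decode_\sk(\E(\Encode_\sk))$ rejects with negligible probability.
\item It is \textbf{pseudorandom} if no polynomial-time adversary distinguishes $\Encode_\sk$ from a source of fresh uniform strings with non-negligible advantage. It is \textbf{statistically pseudorandom for $\kappa$ queries} if $\kappa$ codewords are jointly within negligible statistical distance of uniform.
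\end{itemize}
\end{definition}

\section{Protocol and Results}

All parameters of the code are determined by one integer $\mu$:
\[
Q=2^\mu,\qquad q=Q^{400},\qquad N=Q^{398},\qquad \rho=Q^{-2},\qquad \theta=4Q^{-4}.
\]
We call such an $N$ \emph{admissible}. Let $F$ be the field with $q$ elements and $\Tr\colon F\to\F_2$ its trace. An integer $e=\sum_{i\in I}2^i$ is \emph{spread} if $I$ is a nonempty subset of $\{0,\dots,400\mu-1\}$ whose elements are pairwise at cyclic distance at least $10\mu$ modulo $400\mu$. Define
\[
\B=\operatorname{span}_{\F_2}\bigl(\{1\}\cup\{x\mapsto\Tr(ax^e): a\in F,\ e\text{ spread}\}\bigr).
\]
This is a subcode of an extended BCH code. Since $|I|\le40$, its dimension is $\poly(\mu)$. For $A\subseteq F$, let $C_A$ be the code formed by the restrictions to $A$ of the functions in $\B$.

\begin{theorem}\label{thm:code}
There is a randomized algorithm that, given an admissible $N$, outputs in time $\poly(N)$ a set $A\subseteq F$ of size $N$ with these properties.
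\begin{enumerate}
\item Given any word $y$, all $c\in C_A$ with $\corr(c,y)\ge\theta$ can be listed in time $\poly(N)$. Here $\theta\le N^{-1/100}$ for large $N$.
\item Except with probability $N^{-\omega(1)}$, the dual distance of $C_A$ exceeds $\mu/4=(\log N)/1592$.
\end{enumerate}
\end{theorem}

Given a bijection $\pi\colon[N]\to A$ and a pad $z\in\Sign^N$, let $\mathcal D_{\pi,z}$ be the distribution of the string
\begin{equation}\label{eq:sample}
x_i=z_i\,e_i\,(-1)^{f(\pi(i))}\qquad(i\in[N]),
\end{equation}
where $f$ is uniform in $\B$ and the $e_i$ are independent signs of mean $\rho$.

\begin{assumption}[Permuted codes assumption for $C_A$]\label{asm}
Let $N$ be admissible with $\lambda\le N\le\poly(\lambda)$. Sample $A$ by the algorithm of Theorem~\ref{thm:code} (given in Claim~\ref{clm:sample}), and choose $\pi,z$ uniformly. No polynomial-time adversary that is given $A$ distinguishes samples of $\mathcal D_{\pi,z}$ from uniform strings with non-negligible advantage.
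\end{assumption}

There is some evidence for this assumption. By Claim~\ref{clm:perm} it holds statistically for $Q^2$ samples. Also, when the dual distance exceeds $\mu/4$, every nontrivial parity of the bits of any number of samples has bias at most $\rho^{\mu/4}=N^{-\Omega(\log N)}$. On the other hand, $|\B|$ is quasipolynomial, so security is at best quasipolynomial, as it is for the PRC of \cite{CG24}.

\begin{theorem}\label{thm:prc}
Let $N$ be admissible with $\lambda\le N\le\poly(\lambda)$, and let $1\le\kappa\le\poly(\lambda)$. The PRC in Figure~\ref{fig:prc} is sound, is robust to every $(1/2-N^{-1/200})$-bounded substitution channel, and is statistically pseudorandom for $\kappa$ queries. Under Assumption~\ref{asm} it is pseudorandom.
\end{theorem}

Our main result follows by embedding this PRC in the text.

\begin{theorem}\label{thm:main}
Fix any generative model, and let $\delta\in(0,1]$, $\gamma\in(0,1/2]$ and $P\ge1$ satisfy $1/\delta,1/\gamma,P\le\poly(\lambda)$. Let $N=O(\lambda+(\gamma\delta)^{-200})$ be the least admissible number that is at least $\max\{\lambda,(6/(\gamma\delta))^{200}\}$. The scheme in Figure~\ref{fig:wat}:
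\begin{enumerate}
\item is sound and statistically undetectable for $P$ queries;
\item is undetectable under Assumption~\ref{asm};
\item has $(L,\delta,1)$-entropy-restricted substring robustness to $\E_{\rm sub}(f,1/2-\gamma)$ for every $f$ and every $L\ge N$, even if an arbitrary channel then makes up to $\gamma\delta L/8$ further substitutions.
\end{enumerate}
\end{theorem}

In particular, for constant $\gamma$ and $m$ larger than a suitable constant times $\lambda$, an output of length $m$ needs only $O(m^{0.995})$ tokens with one bit of entropy. The last theorem limits how far this can go.

\begin{theorem}\label{thm:limits}
Fix constants $p\in(0,1/2]$ and $c\in(0,1)$, and a polynomial $m\ge\lambda$. In each case below there is a model with $m$-bit outputs such that every sound undetectable scheme fails on some prompts: all outputs of the model on these prompts have at least $H$ tokens of empirical entropy $1$, but after $\E$ the watermark is detected with negligible probability.
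\begin{enumerate}
\item $H=\lceil\sqrt m\rceil$, and $\E$ flips each bit independently with probability $p$.
\item $H=m^{1-c}$, and $\E=\E_{\rm del}(p)$.
\end{enumerate}
\end{theorem}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Parameters:} an admissible length $N$ and a number $\kappa$ of subkeys.

\medskip
$\PRC.\Gen$: Sample $A$ as in Theorem~\ref{thm:code}. For each $j\in[\kappa]$, choose a uniform bijection $\pi_j\colon[N]\to A$ and a uniform $z_j\in\Sign^N$. The key is $A$ together with the pairs $(\pi_j,z_j)$.

\medskip
$\PRC.\Encode$: Choose $j\in[\kappa]$ uniformly and output a sample of $\mathcal D_{\pi_j,z_j}$.

\medskip
$\PRC.\Decode(y)$: For each $j$, form the word on $A$ whose value at $\pi_j(i)$ is $y_iz_{j,i}$. Accept if one of these words has correlation at least $\theta$ with a word of $C_A$. Test this with the list decoder.
\end{minipage}}
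\caption{The pseudorandom code.}
\label{fig:prc}
\end{figure}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Parameters:} $N$ and $P$. Round $m$ up to a multiple of $N$, split $[m]$ into consecutive \emph{blocks} of length $N$, and use the PRC with $\kappa=Pm/N$.

\medskip
$\Gen$: Output a PRC key and independent uniform functions $h_1,\dots,h_m\colon\V\to\Sign$.

\medskip
$\Watermark(\prompt)$: Concatenate $m/N$ fresh PRC codewords to get $x\in\Sign^m$. For $i=1,\dots,m$:
\begin{enumerate}
\item Draw two independent tokens from $D_i=\Generate(\prompt,t_{<i})$.
\item If $h_i$ takes different values on them, let $t_i$ be the one with value $x_i$. Otherwise let $t_i$ be a random one of the two.
\end{enumerate}

$\Detect(t')$: Truncate $t'$, or pad it with $\End$, to length $m$. Accept if $\PRC.\Decode$ accepts $(h_i(t'_i))_{i\in I}$ for some block $I$.
\end{minipage}}
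\caption{The watermarking scheme.}
\label{fig:wat}
\end{figure}

\section{Proof}

We first construct the code. We then prove undetectability and soundness, then robustness, and finally the limits.

\subsection{The Code}

\subsubsection{Decoding}

\begin{claim}\label{clm:decode}
For every $A\subseteq F$ of size $N$ and every $y\colon A\to\F_2$, all $f\in\B$ whose restriction to $A$ has correlation at least $\theta$ with $y$ can be listed in time $\poly(N)$.
\end{claim}

\begin{proof}
Put $\beta=2Q^{-10}$ and $\Delta=(1+\beta)q/2$. Every spread integer is at most
\[
\frac q2\left(1+Q^{-10}+Q^{-20}+\cdots\right)\le\Delta.
\]
Squaring the function $x^e$ on $F$ rotates the binary digits of $e$ cyclically, and a rotation of a spread integer is spread. So every $f\in\B$ is given by a polynomial in $F[X]$ of degree at most $\Delta$.

Let $\alpha=N/q=Q^{-2}$, so that $\alpha\theta^2=8\beta$. Take the integers $r=q$, $u=\theta r/2$ and $D=qr+u\theta N$. Assign multiplicities to the points of $F\times\{0,1\}$ as follows. For $x\notin A$, both $(x,0)$ and $(x,1)$ get $r$. For $x\in A$, the point $(x,y(x))$ gets $r+u$ and the other gets $r-u$.

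We look for a nonzero $R\in F[X,Y]$ that vanishes with these multiplicities and uses only monomials $X^iY^j$ with $i+\Delta j<D$. Multiplicity $M$ at a point imposes $M(M+1)/2$ linear conditions. The number of conditions is therefore
\[
q(r^2+r+\alpha u^2)=qr^2(1+1/r+2\beta)\le qr^2(1+3\beta).
\]
The number of monomials is
\[
\sum_{j\ge0}\max\{D-\Delta j,0\}\ \ge\ \frac{D^2}{2\Delta}\ \ge\ \frac{q(r^2+2\alpha\theta ur)}{1+\beta}\ =\ qr^2\,\frac{1+8\beta}{1+\beta},
\]
which is larger. So linear algebra finds $R$.

Suppose $f\in\B$ has correlation at least $\theta$ with $y$ on $A$. Since $f$ is Boolean on all of $F$, the polynomial $R(X,f(X))$ has at least $qr+u\theta N=D$ roots, counted with multiplicity. Its degree is less than $D$, so it is zero, and $Y-f(X)$ divides $R$. All such factors can be found in time $\poly(q)=\poly(N)$, as in \cite{GS99}. We keep those that lie in $\B$ and have the required correlation.
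\end{proof}

\subsubsection{Short Checks Have Low Rank}

A \emph{check} is a nonempty set $S\subseteq F$ with $\sum_{x\in S}f(x)=0$ for all $f\in\B$. The dual distance of $C_A$ is the least size of a check inside $A$.

For a finite subset $S$ of an $\F_2$-vector space, let $V(S)\subseteq\F_2^S$ consist of the restrictions to $S$ of affine functions, and put $\rk(S)=\dim V(S)$. This is the size of a largest affinely independent subset of $S$. In particular, $S$ lies in the $\F_2$-span of $\rk(S)$ vectors. We call $S$ \emph{$s$-orthogonal} if
\[
\sum_{x\in S}g_1(x)\cdots g_s(x)=0\qquad\text{for all }g_1,\dots,g_s\in V(S).
\]
As $1\in V(S)$, this implies $s'$-orthogonality for all $s'\le s$.

\begin{claim}\label{clm:orth}
Every check $S$ with $|S|\le\mu/4$ is $39$-orthogonal.
\end{claim}

\begin{proof}
Since $1\in\B$, the size of $S$ is even. Since the trace form is nondegenerate, $\sum_{x\in S}x^e=0$ for every spread $e$.

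Let $U$ be the $\F_2$-span of $S$, of dimension $t\le\mu/4$. For $j=0,\dots,38$, let $W_j$ consist of the $t$ consecutive integers starting at $j(10\mu+t)$. Because $39(10\mu+t)\le400\mu$, elements of different windows $W_j$ are at cyclic distance at least $10\mu$.

Fix $j$. The $t$ maps $x\mapsto x^{2^i}$, $i\in W_j$, are linearly independent over $F$ as functions on $U$. Indeed, a nontrivial combination is a nonzero polynomial of degree less than $2^t$ in $x^{2^{\min W_j}}$, and the latter takes $2^t$ values on $U$. The space of $\F_2$-linear maps $U\to F$ has dimension $t$ over $F$, so these maps span it.

Now take a product of between $1$ and $39$ linear forms $U\to\F_2$, and expand each factor using a different window. The result is an $F$-linear combination of functions $x^e$ with $e$ spread, so it sums to zero on $S$. A product of $39$ affine functions is a sum of such products and a constant.
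\end{proof}

The next claim is the heart of the construction.

\begin{claim}\label{clm:rank}
If $s\ge6$ and $S$ is $s$-orthogonal, then $|S|\ge2\,(6/5)^{s-6}\rk(S)$. In particular, a $39$-orthogonal set has $|S|\ge800\rk(S)$.
\end{claim}

\begin{proof}
The empty set has rank $0$, so let $S$ be nonempty. Write $V=V(S)$ and $r=\rk(S)$. We start with three observations.
\begin{enumerate}
\item[(i)] A nonempty $j$-orthogonal set has rank at least $j+2$. Otherwise its affine hull has dimension at most $j$. The indicator of one of its points is then a product of at most $j$ affine functions, and has sum $1$.
\item[(ii)] $|S|\ge2r$, because $V\subseteq V^\perp$. This proves the case $s=6$.
\item[(iii)] For $f\in V$, the sets $S_b=\{x\in S:f(x)=b\}$ are $(s-1)$-orthogonal. Also $V+fV=(1+f)V\oplus fV$, so $\rk(S_0)+\rk(S_1)=\dim(V+fV)$.
\end{enumerate}
By (iii) and induction on $s$, it suffices to find, for $s\ge7$, some $f\in V$ with $\dim(V+fV)\ge6r/5$.

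\emph{Step 1: a multiplier of maximum rank.} Let $\Fb$ be the algebraic closure of $\F_2$, and let $\overline V$ be the span of $V$ in $\Fb^S$. For $f\in\overline V$ define
\[
M_f\colon\overline V\to\Fb^S/\overline V,\qquad g\mapsto fg.
\]
This depends linearly on $f$. Choose $f_0$ for which $M_{f_0}$ has the maximum rank $k$, and let $U=\ker M_{f_0}$. Then $1\in U$ and $\dim U=r-k$.

Following Flanders \cite{Fla62}, we show that $M_fU\subseteq\operatorname{im}M_{f_0}$ for all $f\in\overline V$. Suppose that $g\in U$ and $M_fg\notin\operatorname{im}M_{f_0}$. Choose $g_1,\dots,g_k$ whose images under $M_{f_0}$ are independent. The vectors
\[
M_{f_0+\zeta f}\,g_1,\ \dots,\ M_{f_0+\zeta f}\,g_k,\ M_fg
\]
are independent at $\zeta=0$, and hence at some $\zeta\ne0$ in the infinite field $\Fb$. Since $M_{f_0+\zeta f}\,g=\zeta M_fg$, the map $M_{f_0+\zeta f}$ has rank at least $k+1$, a contradiction.

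Let $W$ be the span of the products of elements of $\overline V$ with elements of $U$. We have shown that $\overline V\subseteq W\subseteq\overline V+f_0\overline V$. So $\dim W\le r+k$.

\emph{Step 2: the maximum rank is large.} Fact~\ref{fact:kneser} gives a partition $S^1,\dots,S^h$ of $S$ with
\[
W=\bigoplus_i\one_{S^i}W,\qquad \dim W\ge 2r-k-h.
\]
Since $1\in W$, each $\one_{S^i}$ lies in $W$. It is thus a linear combination of products of two affine functions, so $S^i$ is $(s-2)$-orthogonal. By (i), $\rk(S^i)\ge s$. The summand $\one_{S^i}W$ contains $\one_{S^i}\overline V$, which has dimension $\rk(S^i)$. Hence $h\le\dim W/s$, and
\[
(r+k)(1+1/s)\ \ge\ \dim W+h\ \ge\ 2r-k.
\]
This gives $k\ge r(s-1)/(2s+1)\ge2r/5$.

\emph{Step 3: returning to $\F_2$.} In bases defined over $\F_2$, the entries of $M_f$ are linear forms in the $r$ coordinates of $f$. Some $k\times k$ minor is a nonzero polynomial of degree $k$. If $M_f$ has rank $k'$ at a point $f$, this minor vanishes there with multiplicity at least $k-k'$, because constant row operations make $k-k'$ of its rows vanish at $f$. By Fact~\ref{fact:sz}, the multiplicity is at most $k/2$ at some $f\in V$. For this $f$,
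\[
\dim(V+fV)=r+k'\ge r+k/2\ge6r/5.
\]
This completes the induction. Finally, $2\,(6/5)^{33}>800$.
\end{proof}

\subsubsection{Choosing the Coordinates}

A purely random $A$ can contain a check of constant size with inverse-polynomial probability, which is too much for undetectability. So we first exclude the smallest checks deterministically.

\begin{claim}\label{clm:sample}
One can sample in time $\poly(N)$ a set $A\subseteq F$ of size $N$ that, except with probability $N^{-\omega(1)}$, contains no check of size at most $\mu/4$.
\end{claim}

\begin{proof}
By Claims~\ref{clm:orth} and~\ref{clm:rank},
\begin{equation}\label{eq:span}
\text{a check of size }v\le\mu/4\text{ lies in the $\F_2$-span of }\lfloor v/800\rfloor\text{ elements.}
\end{equation}
Let $K\subseteq\Fb$ be the field with $Q$ elements, and identify $F$ with $K^{399}\times K$ as a vector space.

\emph{Step 1: a deterministic set.} Fix an integer $d$. Let $G_a$ be the polynomial of total degree at most $d$ in $399$ variables with coefficient vector $a\in\Fb^J$, where $J=\binom{399+d}{d}$. Call $a$ \emph{bad} if, for some $r,v$ with $400r<v\le d$, the $\F_2$-span of some $r$ vectors of $\Fb^{400}$ contains $v$ distinct points of the graph of $G_a$.

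Fix $r$, $v$, and the $v\times r$ binary matrix that expresses the points in terms of the vectors. There are finitely many such choices. For each value of the $r$ vectors, the set of $a$ for which the $v$ points are distinct and lie on the graph is empty or is an affine subspace of codimension $v$. This is because distinct points of a graph have distinct arguments, and polynomials of degree $d$ take arbitrary values at $v\le d$ distinct arguments. The pairs (vectors, $a$) therefore form a constructible set of dimension at most $400r+J-v<J$.

It follows that some nonzero polynomial $\Phi_d$ vanishes on all bad $a$. Multiplying by its Galois conjugates, we may take its coefficients in $\F_2$. Such a $\Phi_d$ can be computed from $d$ alone: enumerate the candidates, and test each by quantifier elimination for algebraically closed fields of characteristic $2$.

Let $t\ge2$ exceed the degree of $\Phi_d$. Then $\Phi_d(X,X^t,\dots,X^{t^{J-1}})$ is a nonzero polynomial over $\F_2$ of degree less than $t^J$. Choose $\xi$ with $K=\F_2(\xi)$. If $\mu\ge t^J$, then $\xi$ is not a root, so $a=(\xi,\xi^t,\dots,\xi^{t^{J-1}})$ is not bad.

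Given $\mu$, spend $\mu$ steps computing $\Phi_1,\Phi_2,\dots$. Let $d=d(\mu)$ be the largest completed index with $t^J\le\mu$, and take the corresponding $a$. (If there is none, put $d=0$ and $G_a=0$.) Then $d(\mu)\to\infty$. The set
\[
A_0=\{(x,G_a(x)):x\in K^{399}\}
\]
has $Q^{399}$ elements. By \eqref{eq:span}, it contains no check of size at most $\min\{d,\mu/4\}$.

\emph{Step 2: a random subset.} Let $A$ be a uniform subset of $A_0$ of size $N=|A_0|/Q$. Fix $v\le\mu/4$ and put $r=\lfloor v/800\rfloor\le\mu/3200$. By \eqref{eq:span}, the number of checks of size $v$ is at most
\[
q^r(2^r)^v\le Q^{v/2}\,Q^{v/3200}\le Q^{2v/3}.
\]
Each lies in $A$ with probability at most $Q^{-v}$. The failure probability is thus at most $\sum_{v>d}Q^{-v/3}=N^{-\omega(1)}$.
\end{proof}

Claims~\ref{clm:decode} and~\ref{clm:sample} prove Theorem~\ref{thm:code}.

\subsection{Undetectability and Soundness}

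\begin{claim}\label{clm:perm}
Take $T$ independent samples from a distribution on $\Sign^N$ in which any $2k\le N$ coordinates are independent and uniform. Apply one common uniform permutation to their coordinates, and multiply each entry by an independent sign of mean $\rho$. Put
\[
\tau=(1+\rho^2)^T-1,\qquad \sigma=21k\sqrt\tau.
\]
If $k\ge1$ and $\sigma\le1/2$, the result is within statistical distance $2\sigma^{k/2}$ of uniform.
\end{claim}

\begin{proof}
Write the original samples as the rows of a matrix $v$ with columns $v_1,\dots,v_N\in\Sign^T$. For a column $y$, let $\chi(y)$ be the vector of its parities $\chi_J(y)=\prod_{j\in J}y_j$, indexed by nonempty $J\subseteq[T]$. Put $\phi_i=(\rho^{|J|}\chi_J(v_i))_J$, so that $\|\phi_i\|^2=\tau$. Given $v$, the density of the output relative to the uniform distribution is
\[
L_v(y_1,\dots,y_N)=\Ex_\pi\prod_{i=1}^N\bigl(1+\langle\phi_{\pi(i)},\chi(y_i)\rangle\bigr)=1+\sum_{u=1}^NL_{v,u},
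\]
where $L_{v,u}$ collects the terms involving exactly $u$ columns. These parts are orthogonal, and
\[
\|L_{v,u}\|_2^2=\binom Nu\|S_u\|^2,
\]
where $S_u$ is the average of $\phi_{i_1}\otimes\dots\otimes\phi_{i_u}$ over distinct indices $i_1,\dots,i_u$.

\emph{Step 1: geometric decay.} Let $Z=\tau+\|\sum_i\phi_i\|^2/N$. We show that
\begin{equation}\label{eq:decay}
\|L_{v,u}\|_2^2\le(21Z)^u.
\end{equation}
Let $\xi$ have independent standard complex Gaussian coordinates, and put $\zeta_i=\sum_J\xi_J\phi_{i,J}$. Let $p_u$ be the $u$th elementary symmetric polynomial in $\zeta_1,\dots,\zeta_N$. It equals $\binom Nu$ times the contraction of the symmetric tensor $S_u$ with $\xi^{\otimes u}$, so
\[
\Ex|p_u|^2=\binom Nu^2u!\,\|S_u\|^2.
\]
Put $H=|\sum_i\zeta_i|^2+\sum_i|\zeta_i|^2$. For complex $t$ with $|t|^2=u/H$,
\[
\prod_i|1+t\zeta_i|^2\le\exp\Bigl(2|t|\,\bigl|\textstyle\sum_i\zeta_i\bigr|+|t|^2\sum_i|\zeta_i|^2\Bigr)\le\exp(3u)\le21^u.
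\]
Since $p_u$ is the coefficient of $t^u$ in $\prod_i(1+t\zeta_i)$, Cauchy's estimate gives $|p_u|^2\le(21H/u)^u$. Now $H$ is a positive semidefinite Hermitian form in $\xi$ with trace $NZ$. Diagonalizing it and applying Minkowski's inequality gives $\Ex H^u\le u!\,(NZ)^u$. Together with $\binom Nu\ge(N/u)^u$, this proves \eqref{eq:decay}.

\emph{Step 2: averaging over $v$.} For each $J$, the signs $\chi_J(v_i)$ are $2k$-wise independent and uniform. So their sum has $2k$th moment at most $(2k-1)!!\,N^k\le(kN)^k$. By Minkowski's inequality,
\[
\Ex Z^u\le(2k\tau)^u\qquad(1\le u\le k).
\]
Let $B$ be the event $Z>\sqrt\tau$. Markov's inequality gives $\Pr[B]\le\sigma^k$.

Put $R_v=\sum_{u\le k}L_{v,u}$ and $R'_v=\sum_{u>k}L_{v,u}$. Any $k$ of the $\phi_i$ are independent with mean zero, so $\Ex_vR_v=0$. Therefore
\[
\Ex_vL_v-1=\Ex_v[(L_v-1)\one_B]-\Ex_v[R_v\one_B]+\Ex_v[R'_v\one_{B^c}].
\]
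We bound the $L_1$ norm of each term. The first is at most $2\sigma^k$. By Cauchy--Schwarz and \eqref{eq:decay}, the second is at most $\sigma^{k/2}\bigl(\sum_{u=1}^k(42k\tau)^u\bigr)^{1/2}\le\sigma^{k/2}$. The third is at most $\bigl(\sum_{u>k}\sigma^u\bigr)^{1/2}\le\sigma^{k/2}$. The total is at most $4\sigma^{k/2}$, and statistical distance is half the $L_1$ norm.
\end{proof}

\begin{claim}\label{clm:prcsecure}
The PRC is sound and statistically pseudorandom for $\kappa$ queries. Under Assumption~\ref{asm} it is pseudorandom.
\end{claim}

\begin{proof}
For fixed $y$, the pad makes each word formed by $\Decode$ uniform. So the acceptance probability is at most $\kappa|\B|\exp(-\theta^2N/2)$. This is negligible, since $\log|\B|=\poly(\mu)$ and $\theta^2N=16Q^{390}$.

Now draw $\kappa$ codewords, and put $T=Q^2$. Some subkey is chosen more than $T$ times with probability at most $\kappa\binom\kappa T\kappa^{-T}\le\kappa/T!$, which is negligible. Condition on choices for which this does not happen, and on a set $A$ for which the dual distance exceeds $\mu/4$. The groups of codewords belonging to different subkeys are then independent. Apply Claim~\ref{clm:perm} to each group, with $k=\lfloor\mu/8\rfloor$. Here $\tau\le2Q^{-2}$ and $\sigma=O(\mu/Q)$, so each group is within $N^{-\Omega(\log N)}$ of uniform. Multiplying by the pad does not increase this distance. Summing over the $\kappa$ groups proves statistical pseudorandomness.

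Under Assumption~\ref{asm}, replace the distributions $\mathcal D_{\pi_j,z_j}$ by the uniform distribution one at a time. At each step the reduction knows $A$, so it can sample the other subkeys itself.
\end{proof}

\begin{claim}\label{clm:watsecure}
The watermarking scheme satisfies parts 1 and 2 of Theorem~\ref{thm:main}.
\end{claim}

\begin{proof}
For a fixed text, the strings passed to $\Decode$ are independent of the PRC key. Soundness follows from Claim~\ref{clm:prcsecure} by a union bound over the blocks.

Put $g_i=x_ih_i$. A candidate $a$ is preferred to the other candidate $b$ with probability $1/2+(g_i(a)-g_i(b))/4$. Hence, given $g_i$ and the earlier tokens,
\begin{equation}\label{eq:token}
\Pr[t_i=a]=D_i(a)\Bigl(1+\tfrac12\bigl(g_i(a)-\textstyle\sum_bD_i(b)g_i(b)\bigr)\Bigr).
\end{equation}
If $x_i$ is a fresh uniform sign, this averages to $D_i(a)$ for every fixed $h_i$. So with uniform strings in place of codewords, $\Watermark$ answers every sequence of queries exactly as the model does. A distinguisher for the watermark thus gives one for the PRC, with the same advantage and $m/N$ codewords per query. Claim~\ref{clm:prcsecure} completes the proof.
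\end{proof}

\subsection{Robustness}

\subsubsection{Substitutions in a Codeword}

\begin{claim}\label{clm:prcrobust}
Let $x$ be a PRC codeword and $y=\E(x)$, for any length-preserving binary channel $\E$. The probability that $\corr(x,y)\ge8Q^{-2}$ and $\Decode(y)$ rejects is negligible.
\end{claim}

\begin{proof}
Let $j$ be the subkey used, and let $f,e$ be as in \eqref{eq:sample}. The pad $z_j$ is uniform, so $x$ is independent of $e$. Hence so is $(x,y)$. The $j$th word formed by $\Decode$ has correlation
\[
\frac1N\sum_iy_iz_{j,i}(-1)^{f(\pi_j(i))}=\frac1N\sum_ie_ix_iy_i
\]
with $f$. Given $(x,y)$ with $\corr(x,y)\ge8Q^{-2}$, this has mean at least $8Q^{-2}\rho=2\theta$. It falls below $\theta$ with probability at most $\exp(-\theta^2N/2)$.
\end{proof}

A $(1/2-N^{-1/200})$-bounded channel leaves correlation at least $2N^{-1/200}=2Q^{-1.99}\ge8Q^{-2}$. So Claims~\ref{clm:prcsecure} and~\ref{clm:prcrobust} prove Theorem~\ref{thm:prc}.

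\subsubsection{Substitutions in the Text}

Let $t$ be a watermarked output and $t'$ an altered text of the same length. Give position $i$ the \emph{weight} $w_i=1-D_i(t_i)$. A deterministic token has weight $0$, and a token of empirical entropy at least $1$ has weight at least $1/2$. The \emph{margin} of a set $I$ of positions is
\[
\sum_{i\in I:\ t'_i=t_i}w_i\ -\sum_{i\in I:\ t'_i\ne t_i}w_i.
\]

\begin{claim}\label{clm:margin}
Let $t'=\E(t)$ for any length-preserving channel $\E$. The probability that some block has margin at least $N^{199/200}$ and $\Detect(t')$ rejects is negligible.
\end{claim}

\begin{proof}
Given the PRC key and the coins of $\Encode$, the functions $g_i=x_ih_i$ are independent and uniform. The sampler uses $x_i$ and $h_i$ only through $g_i$. So $(g,t,t')$ is independent of the PRC key and the coins of $\Encode$.

The probability of $t$ given $g$ is the product of the expressions \eqref{eq:token}, in which $D_i$ is determined by $t$. Conditioned on $t$, the $g_i$ are therefore independent, and $g_i$ has density
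\[
1+\tfrac12\bigl(g_i(t_i)-\textstyle\sum_bD_i(b)g_i(b)\bigr)
\]
relative to a uniform function. Conditioning also on $t'$ changes nothing, since the coins of the channel are independent. Thus
\[
\Ex[g_i(t'_i)\mid t,t']=\tfrac12\bigl(\one_{t'_i=t_i}-D_i(t'_i)\bigr).
\]
This equals $w_i/2$ if $t'_i=t_i$, and is at least $-w_i/2$ otherwise.

Let $I$ be a block of margin at least $N^{199/200}$. By Hoeffding's inequality, except with conditional probability $\exp(-N^{99/100}/32)$,
\[
\frac1N\sum_{i\in I}g_i(t'_i)\ \ge\ \tfrac14N^{-1/200}\ \ge\ 8Q^{-2}.
\]
The detector reads $h_i(t'_i)=x_ig_i(t'_i)$. In each block this is a PRC codeword multiplied by a sign vector independent of it and of the PRC key. Claim~\ref{clm:prcrobust} and a union bound over the blocks finish the proof.
\end{proof}

\begin{claim}\label{clm:random}
The watermarking scheme satisfies part 3 of Theorem~\ref{thm:main}.
\end{claim}

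\begin{proof}
Fix an output $t$ with an interval $[j,k]$ as in the definition of robustness, and put $\ell=k-j\ge L\ge N$. The interval meets at most $\ell/N+2\le3\ell/N$ blocks. Let $I$ be their union. Then $|I|\le3\ell$ and $\sum_{i\in I}w_i\ge\delta\ell/2$.

Let $s_i=-1$ if $\E_{\rm sub}$ selects position $i$, and $s_i=1$ otherwise. After this channel, the margin of $I$ is at least $\sum_{i\in I}s_iw_i$. This sum has independent terms and mean at least $\gamma\delta\ell$. It is at least $3\gamma\delta\ell/4$ except with probability $\exp(-(\gamma\delta)^2\ell/96)$, which is negligible because $\gamma\delta\ge6N^{-1/200}$.

Each further substitution lowers the margin by at most $2$. So the final margin of $I$ is at least $\gamma\delta\ell/2$, and some block has margin at least $\gamma\delta N/6\ge N^{199/200}$. Now apply Claim~\ref{clm:margin}.
\end{proof}

Claims~\ref{clm:watsecure} and~\ref{clm:random} prove Theorem~\ref{thm:main}.

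\subsection{Limits}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
In both models below, membership in the support is efficiently checkable. By undetectability, a watermarked output lies in the support except with negligible probability.

\emph{Substitutions.} A prompt is a string $x\in\Sign^m$ and a set $I$ of $H$ positions. The model copies $x$ outside $I$ and outputs fair bits in $I$. Fix a key. Let $\varphi(y)$ be the probability that $\Detect$ accepts $y$, and let $a$ be the mean of $\varphi$ over uniform $y$. Its Fourier coefficients satisfy $\sum_U\hat\varphi(U)^2\le a$. With $\eta=1-2p$, a text $y$ that agrees with $x$ outside $I$ is accepted after the noise with probability
\[
\sum_{S\subseteq I}c_S\prod_{i\in S}y_i,\qquad\text{where}\quad c_S=\sum_{U:\ U\cap I=S}\eta^{|U|}\hat\varphi(U)\prod_{i\in U\setminus I}x_i.
\]
This is at most $\sum_S|c_S|$, whichever $y$ the scheme picks. Choose $x$ and $I$ uniformly. We have $\Pr[|U\cap I|=j]\le\binom{|U|}j(H/m)^j$. We also have $\binom uj\eta^{2u}\le(\eta^2/(1-\eta^2))^j\le(4p)^{-j}$, by the binomial theorem. Hence
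\[
\Ex\sum_{|S|=j}c_S^2\le a\Bigl(\frac H{4pm}\Bigr)^j.
\]
There are at most $H^j/j!$ sets $S$ of size $j$, so Cauchy--Schwarz gives
\[
\Ex\sum_S|c_S|\le\sqrt a\sum_{j\ge0}\frac1{\sqrt{j!}}\Bigl(\frac{H^2}{4pm}\Bigr)^{j/2}=O(\sqrt a).
\]
By soundness, the mean of $a$ over keys is negligible. So detection has negligible probability on a random prompt, and hence on some prompt.

\emph{Deletions.} By \cite{Ope26}, for every fixed $p\in(0,1)$, recovering a worst-case string of length $\ell$ from independent outputs of $\E_{\rm del}(p)$ needs $\ell^{\Omega(\log\log\ell)}$ samples. If the output distributions of all distinct strings were at statistical distance at least $\epsilon$, then $O(\ell/\epsilon^2)$ samples would suffice, by testing all pairs. So there are distinct strings $u,v$ of length $\ell$ whose output distributions are at distance $\ell^{-\omega(1)}$.

Take $\ell=\lfloor m^{c/2}\rfloor$. On the prompt $(u,v)$, the model outputs $\lfloor m/\ell\rfloor\ge m^{1-c}$ pieces, each independently and uniformly $u$ or $v$, followed by fixed padding. Each piece has a token of empirical entropy $1$. Replace the pieces by $u$ one at a time. This shows that, after the channel, every possible output is within distance $m\ell^{-\omega(1)}$ of a single distribution that does not depend on the key. By soundness, that distribution is accepted with negligible probability.
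\end{proof}

\paragraph{A note on what remains.}
We have not optimized the constants. The length needed for polynomial-time detection lies between $\delta^{-2}$ and $O(\lambda+\delta^{-200})$, and we leave the true exponent open. We also leave open whether Assumption~\ref{asm} can be replaced by a standard one. A code as in Theorem~\ref{thm:code} with dual distance $N^{\Omega(1)}$ would bring the result under the general conjecture of \cite{CGG25}.

\begin{thebibliography}{HLMZ26}
\small

\bibitem[AAC+25]{AAC25} O.~Alrabiah, P.~Ananth, M.~Christ, Y.~Dodis and S.~Gunn. Ideal pseudorandom codes. STOC 2025.

\bibitem[ABC11]{ABC11} D.~Augot, M.~Barbier and A.~Couvreur. List-decoding of binary Goppa codes up to the binary Johnson bound. IEEE Information Theory Workshop, 2011.

\bibitem[AK19]{AK19} B.~Applebaum and E.~Kachlon. Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error. FOCS 2019.

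\bibitem[BHJK25]{BHJK25} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~K.~Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360, 2025.

\bibitem[CG24]{CG24} M.~Christ and S.~Gunn. Pseudorandom error-correcting codes. CRYPTO 2024. arXiv:2402.09370.

\bibitem[CGG+25]{CGG25} M.~Christ, N.~Golowich, S.~Gunn, A.~Moitra and D.~Wichs. Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918, 2025.

\bibitem[CGZ24]{CGZ24} M.~Christ, S.~Gunn and O.~Zamir. Undetectable watermarks for language models. COLT 2024.

\bibitem[Dat+24]{Dat24} S.~Dathathri et al. Scalable watermarking for identifying large language model outputs. \emph{Nature} 634, 2024.

\bibitem[DKSS13]{DKSS13} Z.~Dvir, S.~Kopparty, S.~Saraf and M.~Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. \emph{SIAM J. Comput.} 42(6), 2013.

\bibitem[DL12]{DL12} Z.~Dvir and S.~Lovett. Subspace evasive sets. STOC 2012.

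\bibitem[Fla62]{Fla62} H.~Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37, 1962.

\bibitem[GG25]{GG25} S.~Ghentiyala and V.~Guruswami. New constructions of pseudorandom codes. RANDOM 2025.

\bibitem[GM24]{GM24} N.~Golowich and A.~Moitra. Edit distance robust watermarks via indexing pseudorandom codes. NeurIPS 2024.

\bibitem[GS99]{GS99} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inf. Theory} 45(6), 1999.

\bibitem[HLMZ26]{HLMZ26} S.~Huang, X.~Li, S.~Mao and Z.~Zhou. High-rate public-key pseudorandom codes for edit errors. arXiv:2605.19402, 2026.

\bibitem[HN24]{HN24} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem[HW21]{HW21} J.~Holmgren and A.~S.~Wein. Counterexamples to the low-degree conjecture. ITCS 2021. arXiv:2004.08454.

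\bibitem[Kop26]{Kop26} S.~Kopparty. Recovering polynomials over finite fields from noisy character values. Preprint, 2026.

\bibitem[KTHL24]{KTHL24} R.~Kuditipudi, J.~Thickstun, T.~Hashimoto and P.~Liang. Robust distortion-free watermarks for language models. \emph{TMLR}, 2024.

\bibitem[KV03]{KV03} R.~Koetter and A.~Vardy. Algebraic soft-decision decoding of Reed--Solomon codes. \emph{IEEE Trans. Inf. Theory} 49(11), 2003.

\bibitem[MMP26]{MMP26} N.~Mazor, A.~Morgan and R.~Pass. Can we watermark low-entropy LLM outputs? arXiv:2604.12051, 2026.

\bibitem[MZ15]{MZ15} D.~Mirandola and G.~Z\'emor. Critical pairs for the product Singleton bound. \emph{IEEE Trans. Inf. Theory} 61(9), 2015. Numbering as in arXiv:1501.06419.

\bibitem[Ope26]{Ope26} OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, \texttt{github.com/openai/math}, September 2026.

\end{thebibliography}

\end{document}
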